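# Short proofs for the mode-dispersion approach to continuous associated kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Libengué Dobélé-Kpoka and Kokonendji (2017) states that the mode-dispersion method yields an associated kernel. It is followed by formulas for the bias and variance of the resulting estimator. We derive these results from one fact: a unimodal density lies above its value at any point on the whole segment joining that point to the mode. The original paper does not define a dispersion parameter. For kernels with finite second moment, we prove the construction under the meaning used in its proof, and also under a ratio condition which all eight of its kernels satisfy. No normalizing constant or moment has to be evaluated. For a bounded density differentiable at the target, the variance formula follows in three lines, with the improved remainder $O(1/n)$. The printed bias remainder $o(h^2)$ is false in general. We correct it and determine exactly when it holds for all densities of class $\mathscr C^2$.

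**Key words:** Associated kernel; dispersion parameter; monotone likelihood ratio; unimodality.

**AMS 2010 Mathematics Subject Classification:** Primary 62G07; Secondary 62G20.

**Résumé.** Nous déduisons les principaux résultats de la méthode mode-dispersion d'une majoration élémentaire des densités unimodales. Pour des noyaux de variance finie, la construction est justifiée sous une condition de moment ou sous une condition de rapport monotone. Pour une densité bornée et dérivable au point cible, le reste de la variance est $O(1/n)$. Le reste $o(h^2)$ annoncé pour le biais, inexact en général, est corrigé.

## 1. Introduction

Consider an independent sample $X_1,\dots,X_n$ from a probability density function (p.d.f.) $f$ on an interval $\mathbb T\subseteq\mathbb R$. Given a target $x\in\mathbb T$ and a bandwidth $h>0$, one estimates $f(x)$ by

$$\widehat f_n(x)=\frac1n\sum_{i=1}^n K_{\theta(x,h)}(X_i),\tag{1}$$

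where $K_{\theta(x,h)}$ is a p.d.f. concentrated near $x$. The beta and gamma kernels of Chen (1999, 2000) are the standard examples. Libengué Dobélé-Kpoka and Kokonendji (2017), hereafter LK, select from a unimodal family the member with mode $x$ and dispersion parameter $h$. Their main result (Proposition 2) says that its mean tends to $x$ and its variance to zero. Their Proposition 4 then gives the bias and variance of (1).

The shortest earlier argument we know for the construction is that of Kokonendji and Somé (2015, Lemma 2.8 and Proposition 2.9). They define dispersion as the second moment about the mode, so that a one-line identity suffices. We keep this identity, which cannot be shortened. However, none of the eight dispersion parameters used in LK equals that moment. The real work is to show that the moment tends to zero with $h$. The general proof in LK takes this for granted, and the examples are settled by computing eight means and eight variances.

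For the estimator, a common method is to recognize the squared kernel as a multiple of another parametric density; see Chen (1999, 2000) and Craig and Barreto-Souza (2026). General treatments include Hoffmann and Jones (2015) and, for hazard rates, Breuil and Kaakaï (2025). The latter assume a tail condition and bounds on several norms of the kernel, which are then verified kernel by kernel.

Our goal is to let unimodality do this work. A single application of dominated convergence gives both the construction and the tail condition needed for the bias. The variance formula requires no assumption on how the kernel depends on $h$.

We depart from the printed statements in two places. First, "dispersion parameter" must be given a meaning, because the construction fails if it only means concentration in probability (Remark 1). Second, the bias remainder $o(h^2)$ fails for the gamma kernel, so we prove a corrected form and show that it recovers the printed one for every kernel for which that one is valid.

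Section 2 treats the construction and the examples, Section 3 the estimator, and Section 4 concludes. The table follows the references.

## 2. Continuous associated kernels

We first prove the construction and then apply it to the kernels of LK.

### 2.1. Definitions and construction

**Definition 1.** A p.d.f. $K_{x,h}$ with support $\mathbb S_{x,h}$, mean $x+A(x,h)$ and variance $B(x,h)$ is an *associated kernel* at $x$ if $x\in\mathbb S_{x,h}$ and both $A(x,h)$ and $B(x,h)$ tend to $0$ with $h$.

**Principle (mode-dispersion).** Start from a family $K_{\theta(a,b)}$ of square integrable unimodal densities, with mode $M(a,b)$ and a positive parameter $D(a,b)$. The kernel $K_{\theta(x,h)}$ is the member satisfying $M(a,b)=x$ and $D(a,b)=h$.

From now on $x$ is fixed and limits are taken as $h\downarrow0$. We write $K_h=K_{\theta(x,h)}$, denote its support by $\mathbb S_h$, and let $\mathcal Z_h$ have density $K_h$. Unimodality means that $K_h$ is nondecreasing on $(-\infty,x]$ and nonincreasing on $[x,\infty)$. As in LK, the kernel is assumed to exist and to have a finite second moment; we need this only for $0<h\le h_0$, with some $h_0>0$. For $\varepsilon>0$, put

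$$m(h)=\int (u-x)^2K_h(u)\,du,\qquad \tau_\varepsilon(h)=\int_{|u-x|>\varepsilon}(u-x)^2K_h(u)\,du .$$

The next definition expresses that lowering $D$ makes the kernel steeper on each side of its mode.

**Definition 2.** The parameter $D$ satisfies the *ratio condition* at $x$ if, for every $v\ne x$ and almost every $u$ such that $v$ lies strictly between $x$ and $u$,

$$\rho_h(u,v):=\frac{K_h(u)}{K_h(v)}\ \downarrow\ 0\qquad\text{as }h\downarrow0 .$$

The monotonicity need not be strict. If $K_h(v)=0$, then $K_h(u)=0$ and we set $\rho_h(u,v)=0$.

Our only tool is the following classical type of bound for monotone densities; see, e.g., Devroye (1986, Chapter VII).

**Lemma 1.** *For $v\neq x$ and $\varepsilon>0$,*

$$|v-x|\,K_h(v)\le1,\tag{2}$$

$$|v-x|^3K_h(v)\le 3m(h),\tag{3}$$

$$\varepsilon^3K_h(v)\le\tau_\varepsilon(h)\quad\text{if } |v-x|\ge2\varepsilon.\tag{4}$$

**Proof.** On the segment between $x$ and $v$ we have $K_h(u)\ge K_h(v)$. Integrating over this segment against $1$ gives (2), and against $(u-x)^2$ gives (3). Restricting the latter integral to $\varepsilon<|u-x|<2\varepsilon$ gives (4). ■

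We can now prove the main result.

**Proposition 1.**

*(i) One always has $x\in\mathbb S_h$, and $K_h$ is an associated kernel at $x$ if and only if $m(h)\to0$.*

*(ii) Under the ratio condition, $K_h$ is an associated kernel at $x$, and moreover*

$$\tau_\varepsilon(h)=o\{m(h)\}\quad\text{for every }\varepsilon>0.\tag{5}$$

**Proof.** The maximum $K_h(x)$ is positive, so $x\in\mathbb S_h$. The identity $m(h)=A^2(x,h)+B(x,h)$ then gives (i).

For (ii), take $v=x+\varepsilon$. By (3),

$$\int_v^\infty(u-x)^2K_h(u)\,du\le\frac{3m(h)}{\varepsilon^3}\int_v^\infty(u-x)^2\rho_h(u,v)\,du .$$

The last integral is finite at $h=h_0$, since $m(h_0)<\infty$, and its integrand decreases to $0$. It therefore tends to $0$ by dominated convergence. The same argument to the left of $x-\varepsilon$ completes the proof of (5). Finally, $m(h)\le\varepsilon^2+\tau_\varepsilon(h)$, so (5) gives $m(h)\le2\varepsilon^2$ for small $h$. Hence $m(h)\to0$. ■

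**Remark 1.** Part (i) is Proposition 2 of LK in the sense used in its proof, where the "dispersion around the mode" tends to zero. As an equivalence, it contains every reading under which that proposition is true. Part (ii) supplies the step assumed there.

Concentration in probability would not suffice. For $0<h<1$, the normal mixture

$$(1-h)\,\mathcal N(x,h^2)+h\,\mathcal N(x,h^{-2})$$

is square integrable, is unimodal at $x$, and converges weakly to the point mass at $x$. Yet its variance exceeds $1/h$.

### 2.2. Examples of non-classical kernels

The ratio condition can be read from the logarithmic derivative $s_h=(\log K_h)'$, in which the normalizing constant disappears. Suppose that $K_h$ is positive and continuously differentiable on an open interval $I$ independent of $h$, and vanishes outside its closure. It is then enough that

$$|s_h(u)|\uparrow\infty\quad\text{as }h\downarrow0,\qquad\text{for all }u\in I\setminus\{x\}.\tag{6}$$

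Indeed, $s_h$ has constant sign on each side of $x$. For $u\in I$ beyond $v$, monotone convergence gives

$$\rho_h(u,v)=\exp\left(-\left|\int_v^us_h(w)\,dw\right|\right)\downarrow0,$$

and for $u$ outside the closure of $I$ the ratio is zero.

#### 2.2.1. Extended beta kernel

For $x\in[t_1,t_2]$ and $p=(x-t_1)/(t_2-t_1)$, the kernel is proportional to $(u-t_1)^{p/h}(t_2-u)^{(1-p)/h}$ on $I=(t_1,t_2)$. Thus

$$s_h(u)=\frac{x-u}{h(u-t_1)(t_2-u)},$$

and (6) holds at every target, including the endpoints. The beta kernel is the case $t_1=0$, $t_2=1$.

#### 2.2.2. Other kernels

Table 1 lists the six remaining kernels of LK. In each row $s_h(u)$ has the sign of $x-u$ and visibly satisfies (6). The second moments are finite in the stated ranges of $h$: the inverse gamma and Pareto densities decay like $u^{-q}$ with $q>3$, and the others decay faster than any power. Proposition 1(ii) therefore covers all eight kernels.

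## 3. Associated kernel density estimators

We turn to the estimator (1). The ratio condition is not assumed unless stated.

### 3.1. Properties

Following LK, write $\|K_h\|_2^2=\int_{\mathbb T}K_h^2$. Define the remainder $R_f(h)$ by

$$Bias\{\widehat f_n(x)\}=A(x,h)f'(x)+\tfrac12\{A^2(x,h)+B(x,h)\}f''(x)+R_f(h).$$

For statements on the bias we exclude the classical edge effect by assuming that

$$x\text{ is interior to }\mathbb T,\quad\text{or}\quad \mathbb P(\mathcal Z_h\in\mathbb T)=1\text{ for all }h.\tag{7}$$

The second alternative holds for the choice of support prescribed in Section 3.3 of LK. Derivatives at an endpoint are one-sided.

**Proposition 2.**

*(i) Assume (7), and let $f$ be twice differentiable at $x$. For every $\delta>0$ there are $\varepsilon>0$ and $C<\infty$, independent of $h$, such that*

$$|R_f(h)|\le\delta\,m(h)+C\,\tau_\varepsilon(h).\tag{8}$$

*Consequently $R_f(h)=o\{A^2(x,h)+B(x,h)\}$ under (5), and in particular under the ratio condition. Also, $R_f(h)=o(h^2)$ whenever*

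$$m(h)=O(h^2)\quad\text{and}\quad\tau_\varepsilon(h)=o(h^2)\ \text{ for every }\varepsilon>0.\tag{9}$$

*(ii) Let $f$ be bounded and differentiable at $x$, so that $L=\sup_{u\in\mathbb T\setminus\{x\}}|f(u)-f(x)|/|u-x|$ is finite. Then, for all $n$ and $h$,*

$$\left|Var\{\widehat f_n(x)\}-\frac1nf(x)\|K_h\|_2^2\right|\le\frac{L+\|f\|_\infty^2}{n}.\tag{10}$$

**Proof.** (i) Extend $f$ by zero outside $\mathbb T$, and let $P$ be its second-order Taylor polynomial at $x$. Since $\mathbb E\widehat f_n(x)=\int fK_h$, we have

$$R_f(h)=\int(f-P)K_h .$$

Choose $\varepsilon$ so that $|f(u)-P(u)|\le\delta(u-x)^2$ for $u\in\mathbb T$ with $|u-x|\le2\varepsilon$. If $x$ is interior, require also $[x-2\varepsilon,x+2\varepsilon]\subseteq\mathbb T$. By (7), the region $|u-x|\le2\varepsilon$ contributes at most $\delta m(h)$ in absolute value.

Outside this region, $|P(u)|\le c(u-x)^2$ for some constant $c$, and $K_h\le\varepsilon^{-3}\tau_\varepsilon(h)$ by (4). As $\int f=1$, the contribution is at most $(c+\varepsilon^{-3})\tau_\varepsilon(h)$. This proves (8), and both consequences follow because $\delta$ is arbitrary.

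(ii) We have $n\,Var\{\widehat f_n(x)\}=\int_{\mathbb T}K_h^2f-(\int_{\mathbb T}K_hf)^2$, and the subtracted term is at most $\|f\|_\infty^2$. By (2),

$$\int_{\mathbb T}K_h^2(u)\,|f(u)-f(x)|\,du\le L\int|u-x|\,K_h^2(u)\,du\le L\int K_h(u)\,du=L.\quad■$$

The variance remainder in LK is $o(n^{-1}h^{-r_2})$, for an exponent $r_2>0$ attached to the kernel. Inequality (10) implies it for every positive exponent.

### 3.2. The remainder of the bias

This subsection is not used in the proofs above. It shows that the change made to the bias remainder is unavoidable.

For the gamma kernel, $A(x,h)=h$ and $B(x,h)=h(x+h)$. With $f(u)=e^{-u}$ on $[0,\infty)$,

$$R_f(h)=(1+h)^{-1-x/h}-e^{-x}\left(1-h+\frac{xh}2+h^2\right)=e^{-x}\left(\frac{x^2}8-\frac{5x}6\right)h^2+O(h^3),$$

which is not $o(h^2)$ at $x=1$. The proof in LK uses the estimate $B(x,h)=O(h^2)$, established there only for classical kernels. The exact range of the printed formula is as follows.

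**Proposition 3.** *Under (7), one has $R_f(h)=o(h^2)$ for every p.d.f. $f\in\mathscr C^2(\mathbb T)$ if and only if (9) holds.*

**Proof.** Sufficiency is part of Proposition 2. For necessity, write $t=u-x$.

First take $f=ce^{-y}$ on $\mathbb T$, where $y=t^2/\sigma^2$ and $c$ is the normalizing constant. If $x$ is interior, choose $\sigma>0$ with $[x-2\sigma,x+2\sigma]\subseteq\mathbb T$; otherwise take $\sigma=1$. On $\mathbb T$ we have $f-P=c(e^{-y}-1+y)$, and $(e^{-y}-1+y)/y$ is positive and increasing for $y>0$. Outside $\mathbb T$, either $K_h$ has no mass or $f-P=c(y-1)\ge3cy/4$. Hence $R_f(h)\ge c_\varepsilon\tau_\varepsilon(h)$ for some $c_\varepsilon>0$. It follows that $\tau_\varepsilon(h)=o(h^2)$ for every $\varepsilon$, and in particular $m(h)\to0$.

Now suppose that $h_k\to0$ and $m_k/h_k^2\to\infty$, where $m_k=m(h_k)$. After passing to a subsequence, $m_k$ and $h_k^2/m_k$ both decrease strictly to $0$. There is then a continuous nondecreasing function $\omega$ on $[0,\infty)$ with

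$$\omega(0)=0,\qquad\omega(\sqrt{m_k}/4)=h_k^2/m_k .$$

Choose a bounded positive p.d.f. $f\in\mathscr C^2(\mathbb T)$ and constants $c,\varepsilon>0$ such that $f''(u)=c\,\omega(|t|)$ for $u\in\mathbb T$ with $|t|\le\varepsilon$. If $x$ is interior, take $[x-\varepsilon,x+\varepsilon]\subseteq\mathbb T$. For these $u$,

$$(f-P)(u)=c\int_0^{|t|}(|t|-w)\,\omega(w)\,dw\ge\frac c8\,t^2\,\omega(|t|/2)\ge0 .$$

For large $k$, the integral of $t^2K_{h_k}$ over $\sqrt{m_k}/2\le|t|\le\varepsilon$ is at least $m_k-m_k/4-\tau_\varepsilon(h_k)\ge m_k/2$. This region therefore contributes at least $ch_k^2/16$ to $R_f(h_k)$. Since $f$ is bounded, the region $|t|>\varepsilon$ contributes $O\{\tau_\varepsilon(h_k)\}=o(h_k^2)$. This contradicts $R_f(h)=o(h^2)$. ■

## 4. Concluding remarks

Placing the mode at the target is what makes these proofs short. Inequality (3) turns the ratio condition into convergence of the second moment, (4) controls the tail of the bias even for unbounded $f$, and (2) removes one factor of the kernel from the variance remainder. If $f$ is bounded and Lipschitz on $\mathbb T$, the bound (10) is uniform in the target, up to the edges.

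The ratio condition is only a sufficient condition. It is a monotone likelihood ratio property on each side of the mode, and its use here is related to Laplace's method. The splitting of the Taylor remainder follows Voronovskaya (1932) and Mamedov (1962), and Proposition 3 is in the same spirit. Condition (5) is of Lindeberg type and is close to Assumption A1 of Breuil and Kaakaï (2025). The simplification offered here is to obtain it, together with the construction and the variance formula, directly from the shape of the kernel.

## References

Breuil, L. and Kaakaï, S. (2025). Nonparametric hazard rate estimation with associated kernels and minimax bandwidth choice. arXiv:2509.24535.

Chen, S.X. (1999). Beta kernel estimators for density functions. *Computational Statistics and Data Analysis*, **31**, 131–145.

Chen, S.X. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics*, **52**, 471–480.

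Craig, L.M. and Barreto-Souza, W. (2026). Generalised exponential kernels for nonparametric density estimation. arXiv:2602.15731.

Devroye, L. (1986). *Non-Uniform Random Variate Generation*. New York: Springer.

Hoffmann, T. and Jones, N.S. (2015). Unified treatment of the asymptotics of asymmetric kernel density estimators. arXiv:1512.03188.

Kokonendji, C.C. and Somé, S.M. (2015). On multivariate associated kernels for smoothing general density functions. arXiv:1502.01173.

Libengué Dobélé-Kpoka, F.G.B. and Kokonendji, C.C. (2017). The mode-dispersion approach for constructing continuous associated kernels. *Afrika Statistika*, **12**(3), 1417–1446.

Mamedov, R.G. (1962). On the asymptotic value of the approximation of repeatedly differentiable functions by positive linear operators (in Russian). *Doklady Akademii Nauk SSSR*, **146**, 1013–1016.

Voronovskaya, E. (1932). Détermination de la forme asymptotique d'approximation des fonctions par les polynômes de M. Bernstein. *Doklady Akademii Nauk SSSR, Ser. A*, 79–85.

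**Table 1.** The remaining mode-dispersion kernels of LK. Here $x>0$, with $x=0$ also allowed for the gamma kernel. The interval is $I=(0,\infty)$, except for the Pareto kernel, where $I=(x,\infty)$.

| Type | $K_h(u)$, up to a factor free of $u$ | $s_h(u)$ | Range of $h$ |
|---|---|---|---|
| Gamma | $u^{x/h}e^{-u/h}$ | $\dfrac{x-u}{hu}$ | $h>0$ |
| Inverse gamma | $u^{-1/(xh)}e^{-1/(hu)}$ | $\dfrac{x-u}{hxu^2}$ | $h<\dfrac1{3x}$ |
| Inverse Gaussian | $u^{-3/2}\exp\left\{-\dfrac{(1-3xh)u}{2hx^2}-\dfrac1{2hu}\right\}$ | $\dfrac{x-u}{2x^2u^2}\left(\dfrac{x+u}h-3xu\right)$ | $h<\dfrac1{3x}$ |
| Reciprocal inverse Gaussian | $u^{-1/2}\exp\left\{-\dfrac u{2h}-\dfrac{x^2+xh}{2hu}\right\}$ | $\dfrac{x-u}{2u^2}\left(\dfrac{x+u}h+1\right)$ | $h>0$ |
| Pareto | $u^{-1-1/h}$ | $-\dfrac{1+1/h}{u}$ | $h<\dfrac12$ |
| Lognormal | $\exp\left\{-\dfrac{\log^2(u/x)}{2h^2}\right\}$ | $\dfrac{\log(x/u)}{h^2u}$ | $h>0$ |
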